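\documentclass[10pt, reqno, a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsfonts, amsthm, amsmath, amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\F}{\mathbf{F}_2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dt}{\Delta t}
\newcommand{\sh}{\mathbin{\sharp}}
\newcommand{\oX}{\overline{X}}
\newcommand{\oY}{\overline{Y}}
\newcommand{\om}{\overline{m}}

\title{On a Short Convergence Proof for Milstein-Type Methods for Free Stochastic Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

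\begin{document}

\maketitle

\begin{abstract}
G.~Schl\"uchtermann and M.~Wibmer gave conditions under which a Milstein-type method for a free stochastic differential equation (fSDE) converges strongly with order $\gamma=1$ in $L_p(\varphi)$, $1\le p\le\infty$. We give a short proof of their theorem which needs neither the It\^o formula nor triple operator integrals. It rests on one identity: the global error is the sum of the defects in the Milstein terms and of a single free It\^o process with small coefficients. We assume that the drift and diffusion functions are Fourier transforms of measures with finite second moment. This is weaker than the original assumption, and no a priori bound on the numerical solution is needed. As in the original proof, the defects are taken to be free and small in operator norm. That proof also uses tacitly that they are centered. Without a condition of this kind the statement is false, and we show that order one in $L_\infty(\varphi)$ holds exactly when the accumulated trace of the defects is $\mathcal O(\dt)$. For real coefficients of the same class and self-adjoint diffusion, the identity also gives order one for the Milstein method and for a subdivision method, with no freeness assumption. The two norm inequalities behind the argument are proved in full.
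\end{abstract}

{\small
\noindent\textbf{Keywords } Free stochastic differential equations, free probability, Milstein method, strong convergence

\noindent\textbf{AMS Codes } 46L53, 46L54, 60H10, 65C30}

\section{Introduction}

Free stochastic differential equations (fSDEs) describe matrix-valued diffusions in the limit of large dimension, where independence turns into freeness in the sense of D.~Voiculescu. Their calculus goes back to B.~K\"ummerer and R.~Speicher \cite{KS} and to P.~Biane and R.~Speicher \cite{BS}, who found that free stochastic integrals can be estimated in operator norm. V.~Kargin \cite{Kargin} proved local existence and uniqueness for equations of the form
\begin{equation}\label{eq:fSDE}
dX_t=a(X_t)\,dt+\sum_{i=1}^d b^i(X_t)\,dW_t\,c^i(X_t).
\end{equation}
Here $W$ is a free Brownian motion in a von Neumann algebra $\A$ with trace $\varphi$, and the coefficients act on the self-adjoint unknown by functional calculus.

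The numerical analysis of \eqref{eq:fSDE} began with the free Euler-Maruyama method (fEMM) of G.~Schl\"uchtermann and M.~Wibmer \cite{SW1}. Stochastic theta methods followed in \cite{NWYZ}. Recently, J.~Wei and Z.~Yin \cite{WY} used the convergence of fEMM in operator norm to study matrix approximations, and order one in $L_2(\varphi)$ was obtained in \cite{NPWYZ} for a drift-implicit method for the free Cox-Ingersoll-Ross equation.

The general result on first order methods is \cite[Theorem 6.1]{SW2}. It concerns methods which add to fEMM approximations $\om_k^i$ of certain iterated integrals $m_k^i$. It asserts order one in all $L_p(\varphi)$ under a structural condition and a size condition on the defects $m_k^i-\om_k^i$, for coefficients in the Wiener class $W_3(\R)$ and a uniformly bounded numerical solution. Its proof is the only one we know of. It applies the free It\^o formula twice, which brings in triple operator integrals and a remainder of eight terms before the second iteration has begun. It then interpolates the numerical solution and splits the error into six sums. One of these adds up $\mathcal O(1/\dt)$ remainders of size $\dt^{3/2}$, and its bound $\mathcal O(\dt)$ needs a cancellation argument which is not spelled out there.

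In this paper, we avoid the It\^o-Taylor expansion. We regard the diffusion as one function $\sigma(x)=\sum_i b^i(x)\otimes c^i(x)$ with values in a Banach algebra and subtract its linearization under the stochastic integral. The drift is linearized in the same way, and its linear part is turned into a stochastic integral by summation by parts. The global error minus the sum of the defects is then a single free It\^o process. One application of the free Burkholder-Gundy inequality provides all cancellation in this process, and the discrete Gronwall lemma finishes the proof. The coefficients only have to be Fourier transforms of measures with finite second moment, and the bound on the numerical solution becomes a consequence.

One point of the original statement has to be made precise. The structural condition asks that $\om_k^i$ and $m_k^i$ lie in the same subalgebra. It is used in \cite{SW2} to conclude that the defects are free, after which an inequality for \emph{centered} free variables is applied. We take freeness as the condition. Centering cannot simply be omitted, as a scalar example shows. We prove that, given freeness and the size condition, order one in $L_\infty(\varphi)$ is equivalent to the accumulated trace of the defects being $\mathcal O(\dt)$. In particular it holds for centered defects. We also obtain a necessary and sufficient criterion which makes no structural assumption on the defects.

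Several ingredients are taken from earlier work. Taylor's formula in a Banach space is used for Milstein schemes by A.~Jentzen and M.~R\"ockner \cite{JR}. Two-sided error estimates by partial sums of defects are due, for classical equations, to W.-J.~Beyn and R.~Kruse \cite{BK,Kruse}. The class of coefficients and the calculus in the projective tensor product are those of A.~Deya and R.~Schott \cite{DS}, following \cite{BS}. A splitting of the drift remainder into a finite variation part and a martingale part appears in \cite{NPWYZ}. The two norm inequalities we need are known \cite{Voi,BS}, and both are quoted in \cite{SW2}. We include short proofs so that no difficulty is left in a citation. Our derivation of the Burkholder-Gundy inequality from the unitary invariance of circular elements replaces the moment estimates of \cite{BS}; we have not met it elsewhere.

The paper is organized as follows. Section~\ref{sec:prelim} contains the two inequalities. Section~\ref{sec:fsde} fixes the equation and the assumptions, and Section~\ref{sec:taylor} gives the Taylor estimate. The main result is Theorem~\ref{thm:main} in Section~\ref{sec:main}. A reader who takes the two inequalities for granted needs only Lemmas~\ref{lem:taylor} and~\ref{lem:error} to check it. Section~\ref{sec:methods} treats concrete methods, and Section~\ref{sec:examples} shows by two examples why the structural condition has to be read as we read it.

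\section{Preliminaries - Free Stochastic Calculus}\label{sec:prelim}

Let $\A$ be a von Neumann algebra with a faithful normal tracial state $\varphi$, and let $\A^{sa}$ be its self-adjoint part. We write $\|x\|_p=\varphi(|x|^p)^{1/p}$ for $1\le p<\infty$ and $\|x\|=\|x\|_\infty$ for the operator norm, so that $\|x\|_p\le\|x\|$. Subalgebras are unital $*$-subalgebras. Fix a filtration $(\A_t)_{t\ge0}$ of von Neumann subalgebras and a free Brownian motion $W$. Thus $W_t\in\A_t^{sa}$, and for $s<t$ the increment $W_t-W_s$ is free from $\A_s$ and centered semicircular of variance $t-s$. Its norm is $2\sqrt{t-s}$.

\subsection{Sums of Free Random Variables}

The following weak form of Voiculescu's inequality \cite{Voi} is enough for us. The proof is the standard one.

\begin{lem}\label{lem:free}
If $x_1,\dots,x_n$ lie in free subalgebras $\Cc_1,\dots,\Cc_n$ and $\varphi(x_k)=0$ for all $k$, then $\|\sum_k x_k\|\le 2(\sum_k\|x_k\|^2)^{1/2}$.
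\end{lem}

\begin{proof}
The algebra generated by the $\Cc_k$ acts isometrically on its $L_2$-space. This space is spanned by $1$ and the alternating products of centered elements. Let $P_k$ project onto the closed span of those products whose first factor lies in $\Cc_k$. By freeness the $P_k$ are mutually orthogonal, and $x_k$ maps the range of $1-P_k$ into the range of $P_k$. Hence
\[
\sum_k x_k=\sum_k x_kP_k+\sum_k P_kx_k(1-P_k).
\]
Each sum on the right has norm at most $(\sum_k\|x_k\|^2)^{1/2}$, the first by the Cauchy-Schwarz inequality and the second by Pythagoras' theorem.
\end{proof}

\subsection{Stochastic Integrals and the Burkholder-Gundy Inequality}

Let $\B=\A\,\widehat\otimes\,\A^{op}$ be the projective tensor product, with norm again written $\|\cdot\|$. This Banach algebra acts on $\A$ by $(u\otimes v)\sh x=uxv$, and
\[
\|U\sh x\|\le\|U\|\|x\|,\qquad (UV)\sh x=U\sh(V\sh x).
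\]
Let $\B_t$ be the closed span of the $u\otimes v$ with $u,v\in\A_t$. If $E_t$ is the conditional expectation onto $\A_t$, then $E_t\otimes E_t$ is a contractive projection of $\B$ onto $\B_t$. Moreover, the unit ball of $\A_t$ is the closed convex hull of its unitaries \cite{RD}. Therefore the unit ball of $\B_t$ is the closed convex hull of the tensors $u\otimes v$ with unitaries $u,v\in\A_t$.

We recall some facts on circular elements from \cite{NS}. If $s,s'$ are free centered semicircular elements of equal variance, then $z=(s+\ii s')/2$ is called circular, of variance $\kappa=\varphi(z^*z)$. Its norm is $2\sqrt\kappa$. Sums of $*$-free circular elements are circular, and the variances add. An element $z$ is circular of variance $\kappa$ and $*$-free from a subalgebra $\Cc$ if and only if
\begin{equation}\label{eq:wick}
\varphi(zP)=\kappa\sum_{P=Qz^*R}\varphi(Q)\varphi(R),\qquad
\varphi(z^*P)=\kappa\sum_{P=QzR}\varphi(Q)\varphi(R)
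\end{equation}
for every word $P$ in $z$, $z^*$ and elements of $\Cc$. Indeed, \eqref{eq:wick} is the moment-cumulant formula sorted by the partner of the first letter, and by traciality it determines all mixed moments.

\begin{lem}[{cf.\ \cite[Theorem 3.2.1]{BS}}]\label{lem:BG}
Let $0\le\tau_0<\dots<\tau_n$ and $U_k\in\B_{\tau_k}$. Then
\[
\Big\|\sum_{k<n}U_k\sh(W_{\tau_{k+1}}-W_{\tau_k})\Big\|^2\le 8\sum_{k<n}\|U_k\|^2(\tau_{k+1}-\tau_k).
\]
\end{lem}

\begin{proof}
Put $w_k=W_{\tau_{k+1}}-W_{\tau_k}$ and $\delta_k=\tau_{k+1}-\tau_k$. By convexity we may assume $U_k=\lambda_k u_k\otimes v_k$ with $\lambda_k\ge0$ and unitaries $u_k,v_k\in\A_{\tau_k}$. Passing to a free product, adjoin centered semicircular elements $s_k$ of variance $\delta_k$, free from each other and from $\A$. Then $z_k=(w_k+\ii s_k)/2$ is circular of variance $\delta_k/2$, and it is $*$-free from the algebra $\Cc_k$ generated by $\A_{\tau_k}$ and $s_0,\dots,s_{k-1}$.

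The element $y_k=u_kz_kv_k$ has the same two properties. To see this, drop the index $k$ and let $P$ be a word in $y$, $y^*$ and elements of $\Cc$. By \eqref{eq:wick} and traciality,
\[
\varphi(yP)=\varphi(z\,vPu)=\kappa\sum_{P=Qy^*R}\varphi(vQv^*)\varphi(u^*Ru)=\kappa\sum_{P=Qy^*R}\varphi(Q)\varphi(R),
\]
and likewise for $y^*$. Since $y_0,\dots,y_{k-1}\in\Cc_k$, the $y_k$ form a $*$-free circular family. Hence $\|\sum_k\lambda_ku_kz_kv_k\|=(2\sum_k\lambda_k^2\delta_k)^{1/2}$. The same holds with $z_k^*$ in place of $z_k$, and $w_k=z_k+z_k^*$.
\end{proof}

Let $s\mapsto U_s\in\B_s$ be piecewise continuous. By Lemma~\ref{lem:BG}, its left Riemann sums converge in operator norm. The limit is the free stochastic integral $\int U_s\sh dW_s$ of \cite{BS}, and it has trace zero. For piecewise continuous $\alpha_s\in\A$ and $t'\le t$ we obtain
\begin{equation}\label{eq:BG}
\Big\|\int_{t'}^t\alpha_s\,ds+\int_{t'}^tU_s\sh dW_s\Big\|^2\le 2(t-t')\int_{t'}^t\|\alpha_s\|^2ds+16\int_{t'}^t\|U_s\|^2ds.
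\end{equation}
Summation by parts in the Riemann sums gives, for a constant $V\in\B_{t'}$,
\begin{equation}\label{eq:parts}
\int_{t'}^t V\sh(W_s-W_{t'})\,ds=\int_{t'}^t(t-s)V\sh dW_s.
\end{equation}

\section{Free Stochastic Differential Equations (fSDEs)}\label{sec:fsde}

\begin{defn}
As in \cite{DS}, $\F$ is the class of functions $f(\lambda)=\int_\R e^{\ii\xi\lambda}\mu(d\xi)$, where $\mu$ is a complex measure with $\int_\R(1+\xi^2)\,|\mu|(d\xi)<\infty$.
\end{defn}

The class $W_3(\R)$ of \cite{SW2} consists of the $f\in C^3(\R)$ such that $f,\dots,f'''$ and their Fourier transforms are integrable. It is contained in $\F$ by Fourier inversion. The class $\F$ also contains the constants and, by the Plancherel and Cauchy-Schwarz formulas, all $C^3$ functions of compact support.

From now on $a,b^i,c^i\in\F$ and $0<T<\infty$. For $x\in\A^{sa}$ put
\[
\sigma(x)=\sum_{i=1}^d b^i(x)\otimes c^i(x)\in\B.
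\]
We let $X$ be a solution of \eqref{eq:fSDE} on $[0,T]$, that is, a norm continuous process with $X_t\in\A_t^{sa}$ and
\begin{equation}\label{eq:int}
X_t=X_0+\int_0^ta(X_s)\,ds+\int_0^t\sigma(X_s)\sh dW_s.
\end{equation}
The letter $C$ denotes constants which depend only on $T$, on the coefficients and on a constant $K$ named in the hypotheses. They never depend on the step size.

\section{Operator Integrals, Taylor Formula}\label{sec:taylor}

For $f\in\F$, $x,y\in\A^{sa}$ and $v\in\A$ define
\[
\partial f(y,x)=\int_\R\int_0^1\ii\xi\;e^{\ii\theta\xi y}\otimes e^{\ii(1-\theta)\xi x}\,d\theta\,\mu(d\xi),
\qquad \D f(x)[v]=\partial f(x,x)\sh v.
\]
The first expression is a Bochner integral in $\B$ of norm at most $\int|\xi|\,|\mu|(d\xi)$. It lies in $\B_t$ if $x,y\in\A_t$. The second is the double operator integral written $T^{x,x}_{f^{[1]}}(v)$ in \cite{SW2}. For the diffusion we set
\[
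\D\sigma(x)[v]=\sum_{i=1}^d\big(\D b^i(x)[v]\otimes c^i(x)+b^i(x)\otimes\D c^i(x)[v]\big).
\]

\begin{lem}\label{lem:taylor}
Let $F=a$ or $F=\sigma$. Then $F$ is bounded and Lipschitz on $\A^{sa}$, and for $x,y\in\A^{sa}$, $v\in\A$,
\[
\|\D F(x)[v]\|\le C\|v\|,\qquad \|F(y)-F(x)-\D F(x)[y-x]\|\le C\|y-x\|^2.
\]
\end{lem}

\begin{proof}
Let $f\in\F$. Duhamel's formula
\[
e^{\ii\xi y}-e^{\ii\xi x}=\ii\xi\int_0^1e^{\ii\theta\xi y}(y-x)e^{\ii(1-\theta)\xi x}\,d\theta
\]
gives $f(y)-f(x)=\partial f(y,x)\sh(y-x)$. It also gives $\|e^{\ii\xi y}-e^{\ii\xi x}\|\le|\xi|\|y-x\|$, so that $\|\partial f(y,x)-\partial f(x,x)\|\le\|y-x\|\int\xi^2|\mu|(d\xi)$. This proves all assertions for $f$. They pass to $b\otimes c$, because its increment from $x$ to $y$ is $\Delta b\otimes c(x)+b(x)\otimes\Delta c+\Delta b\otimes\Delta c$, where $\Delta b=b(y)-b(x)$ and $\Delta c=c(y)-c(x)$.
\end{proof}

\section{Approximations of Strong Order \texorpdfstring{$\gamma=1$ in $L_p(\varphi)$, $1\le p\le\infty$}{One}}\label{sec:main}

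\subsection{Milstein-Type Methods and Their Error}

For $L\in\mathbb N$ put $\dt=T/L$, $t_k=k\dt$, $X_k=X_{t_k}$ and $\Delta W_k=W_{t_{k+1}}-W_{t_k}$. Under an integral over time, $k$ is always the index with $t_k\le s<t_{k+1}$. Let
\[
Y_s=\sigma(X_k)\sh(W_s-W_{t_k}).
\]
The iterated integrals of \cite[Section 6.1]{SW2} are
\[
m_k^i=\int_{t_k}^{t_{k+1}}b^i(X_k)\,dW_s\,\D c^i(X_k)[Y_s]+\int_{t_k}^{t_{k+1}}\D b^i(X_k)[Y_s]\,dW_s\,c^i(X_k).
\]
They are centered, and their sum is
\begin{equation}\label{eq:m}
\sum_{i=1}^dm_k^i=\int_{t_k}^{t_{k+1}}\D\sigma(X_k)[Y_s]\sh dW_s.
\end{equation}

\begin{defn}\label{def:method}
A \emph{Milstein-type method} gives, for every $L$, elements $\oX_k\in\A_{t_k}^{sa}$ and $\om_k^i\in\A$ with $\oX_0=X_0$ and
\begin{equation}\label{eq:method}
\oX_{k+1}=\oX_k+a(\oX_k)\dt+\sigma(\oX_k)\sh\Delta W_k+\sum_{i=1}^d\om_k^i.
\end{equation}
Its errors, defects and accumulated defects are
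\[
e_k=X_k-\oX_k,\qquad r_k^i=m_k^i-\om_k^i,\qquad S_n=\sum_{k<n}\sum_{i=1}^dr_k^i.
\]
It \emph{converges strongly with order $\gamma$ in $L_p(\varphi)$} if $\max_k\|e_k\|_p/\dt^\gamma$ is bounded in $L$.
\end{defn}

\begin{lem}\label{lem:error}
For every Milstein-type method and $0\le n\le L$,
\[
\|e_n-S_n\|^2\le C\Big(\dt^2+\dt\sum_{k<n}\|e_k\|^2\Big).
\]
\end{lem}

\begin{proof}
Let $t_k\le s<t_{k+1}$. Since $a$ and $\sigma$ are bounded, \eqref{eq:BG} gives $\|X_s-X_k\|\le C\sqrt{\dt}$. Since $\sigma$ is Lipschitz, it then gives
\[
\|X_s-X_k-Y_s\|=\Big\|\int_{t_k}^sa(X_u)\,du+\int_{t_k}^s\big(\sigma(X_u)-\sigma(X_k)\big)\sh dW_u\Big\|\le C\dt.
\]
For $F=a$ and $F=\sigma$ define
\[
R_s^F=F(X_s)-F(\oX_k)-\D F(X_k)[Y_s].
\]
This is the sum of $F(X_k)-F(\oX_k)$, of $\D F(X_k)[X_s-X_k-Y_s]$ and of the Taylor remainder at $X_k$. Lemma~\ref{lem:taylor} therefore shows $\|R_s^F\|\le C(\|e_k\|+\dt)$.

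Subtracting \eqref{eq:method} from \eqref{eq:int} and using \eqref{eq:m}, we get
\[
e_{k+1}-e_k-\sum_{i=1}^dr_k^i=\int_{t_k}^{t_{k+1}}\big(R_s^a+\D a(X_k)[Y_s]\big)\,ds+\int_{t_k}^{t_{k+1}}R_s^\sigma\sh dW_s.
\]
Here $\D a(X_k)[Y_s]=V_k\sh(W_s-W_{t_k})$, where $V_k=\partial a(X_k,X_k)\sigma(X_k)\in\B_{t_k}$ and $\|V_k\|\le C$. We apply \eqref{eq:parts} to this term and sum over $k<n$:
\begin{equation}\label{eq:key}
e_n-S_n=\int_0^{t_n}R_s^a\,ds+\int_0^{t_n}\big(R_s^\sigma+(t_{k+1}-s)V_k\big)\sh dW_s.
\end{equation}
Both integrands are adapted, piecewise continuous and of norm at most $C(\|e_k\|+\dt)$. The claim follows from \eqref{eq:BG}.
\end{proof}

\subsection{General Theorem of Strong Convergence}

\begin{thm}\label{thm:main}
Let $a,b^i,c^i\in\F$, for instance $a,b^i,c^i\in W_3(\R)$. Consider a Milstein-type method such that, for every $L$ and $i$,
\begin{enumerate}
\item the defects $r_0^i,\dots,r_{L-1}^i$ lie in free subalgebras,
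\item $\|r_k^i\|^2\le K\dt\,\|X_k-\oX_k\|^2+K\dt^3$ for all $k$, with $K$ independent of $L$.
\end{enumerate}
Put $\beta=\max_{n\le L}|\varphi(S_n)|$. Then
\[
\|X_k-\oX_k\|_p\le C(\dt+\beta)\qquad\text{for all }0\le k\le L,\ 1\le p\le\infty.
\]
In particular, if the $\om_k^i$ are centered, or more generally if $\beta=\mathcal O(\dt)$, then the method converges strongly with order $\gamma=1$ in every $L_p(\varphi)$. Conversely, order one in $L_\infty(\varphi)$ implies $\beta=\mathcal O(\dt)$.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:free}, for each $i$, to the elements $r_k^i-\varphi(r_k^i)$, whose norms are at most $2\|r_k^i\|$. Together with condition 2 this yields
\[
\|S_n-\varphi(S_n)\|^2\le16d\sum_{i=1}^d\sum_{k<n}\|r_k^i\|^2\le C\Big(\dt^2+\dt\sum_{k<n}\|e_k\|^2\Big).
\]
By Lemma~\ref{lem:error},
\[
\|e_n\|^2\le C(\dt^2+\beta^2)+C\dt\sum_{k<n}\|e_k\|^2.
\]
Induction on $n$ gives $\|e_n\|^2\le C(\dt^2+\beta^2)(1+C\dt)^n\le Ce^{CT}(\dt^2+\beta^2)$, and $\|e_n\|_p\le\|e_n\|$. If the $\om_k^i$ are centered, then $\beta=0$, because the $m_k^i$ are centered. Conversely, if $\max_k\|e_k\|=\mathcal O(\dt)$, then $\beta\le\max_n\|S_n\|=\mathcal O(\dt)$ by Lemma~\ref{lem:error}.
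\end{proof}

Conditions 1 and 2 entered only through the bound on $S_n$. Hence the same proof gives a criterion which needs neither of them.

\begin{cor}\label{cor:criterion}
Let $a,b^i,c^i\in\F$ and $0<\gamma\le1$. A Milstein-type method converges strongly with order $\gamma$ in $L_\infty(\varphi)$, and so in every $L_p(\varphi)$, if and only if there is a constant $K$ with
\begin{equation}\label{eq:criterion}
\|S_n\|^2\le K\Big(\dt^{2\gamma}+\dt\sum_{k<n}\|e_k\|^2\Big)\qquad\text{for all }L\text{ and }n\le L.
\end{equation}
In this case $\|\oX_k\|$ is bounded uniformly in $k$ and $L$.
\end{cor}

\begin{proof}
Lemma~\ref{lem:error} and \eqref{eq:criterion} give $\|e_n\|^2\le C\dt^{2\gamma}+C\dt\sum_{k<n}\|e_k\|^2$. As above, $\|e_n\|\le C\dt^\gamma$, and thus $\|\oX_n\|\le\sup_t\|X_t\|+CT^\gamma$. Conversely, order $\gamma$ gives $\max_n\|S_n\|=\mathcal O(\dt^\gamma)$ by Lemma~\ref{lem:error}.
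\end{proof}

\begin{rem}\label{rem:compare}
Theorem~\ref{thm:main} contains \cite[Theorem 6.1]{SW2} with its hypotheses read as they are used in the proof given there. Condition 2 and the conclusion are the same. The subalgebra in the original first condition is not specified, and our condition 1 is the only consequence drawn from it. Centering is not listed there, but Voiculescu's inequality requires it, and Section~\ref{sec:bias} shows that the literal statement fails without it. Under any other reading of that condition, the conclusion holds precisely when \eqref{eq:criterion} does with $\gamma=1$.
\end{rem}

\begin{rem}\label{rem:cutoff}
The bound $\|\oX_k\|\le\overline M$ assumed in \cite{SW2} was not needed. If it is assumed, then Theorem~\ref{thm:main} holds for arbitrary coefficients in $C^3(\R)$. Indeed, multiply them by a smooth real cut-off function equal to $1$ on a neighborhood of $[-M',M']$, where $M'=\max(\overline M,\sup_t\|X_t\|)$. The new coefficients lie in $\F$, and $X$, $\oX_k$ and $m_k^i$ are unchanged.
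\end{rem}

\section{Construction of Methods}\label{sec:methods}

The defects of a concrete method all involve the past of the solution, so one cannot count on their freeness. For the methods below they are stochastic integrals, and Corollary~\ref{cor:criterion} applies directly. In this section the coefficients are real, and $\sigma(x)\sh w$ is self-adjoint for all $x,w\in\A^{sa}$. Only the sum $\om_k=\sum_i\om_k^i$ matters. We put $\oY_s=\sigma(\oX_k)\sh(W_s-W_{t_k})$.

\begin{defn}\label{def:methods}
The \emph{Milstein method} is \eqref{eq:method} with
\[
\om_k=\int_{t_k}^{t_{k+1}}\D\sigma(\oX_k)[\oY_s]\sh dW_s.
\]
The \emph{subdivision method} uses a partition $t_k=\tau_0<\dots<\tau_N=t_{k+1}$ of mesh at most $\dt^2$ and
\[
\om_k=\sum_{l<N}\big(\sigma(\oX_k+\oY_{\tau_l})-\sigma(\oX_k)\big)\sh(W_{\tau_{l+1}}-W_{\tau_l}).
\]
The method fEMM is the case $\om_k=0$.
\end{defn}

\begin{thm}\label{thm:methods}
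Let $a,b^i,c^i\in\F$ be real, and let $\sigma(x)\sh w\in\A^{sa}$ for all $x,w\in\A^{sa}$. Then the Milstein method and the subdivision method converge strongly with order $\gamma=1$, and fEMM with order $\gamma=1/2$, in every $L_p(\varphi)$, $1\le p\le\infty$. The numerical solutions are uniformly bounded.
\end{thm}

\begin{proof}
For $x,v,w\in\A^{sa}$ the element $\D\sigma(x)[v]\sh w$ is self-adjoint, being the derivative of $\epsilon\mapsto\sigma(x+\epsilon v)\sh w$ at $0$. Hence $\oX_k\in\A_{t_k}^{sa}$ by induction. In each case $\om_k=\int_{t_k}^{t_{k+1}}G_s\sh dW_s$ with an adapted, piecewise continuous $G$, and by \eqref{eq:m}
\[
S_n=\int_0^{t_n}\big(\D\sigma(X_k)[Y_s]-G_s\big)\sh dW_s.
\]
We have $\|Y_s\|,\|\oY_s\|\le C\sqrt{\dt}$. For fEMM the integrand is thus bounded by $C\sqrt{\dt}$, and \eqref{eq:BG} gives \eqref{eq:criterion} with $\gamma=1/2$.

For the other two methods, note that $\|Y_s-\oY_s\|\le C\|e_k\|$, and that $\|\oY_s-\oY_{\tau_l}\|\le C\dt$ for $\tau_l\le s<\tau_{l+1}$. By Lemma~\ref{lem:taylor}, the terms $\D\sigma(X_k)[Y_s]$ and $G_s$ lie within $C\dt$ of
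\[
\sigma(X_k+Y_s)-\sigma(X_k)\qquad\text{and}\qquad\sigma(\oX_k+\oY_s)-\sigma(\oX_k),
\]
respectively. These two expressions differ by at most $C\|e_k\|$. Now \eqref{eq:BG} gives \eqref{eq:criterion} with $\gamma=1$.
\end{proof}

\begin{rem}
The same conclusions hold, for all sufficiently small $\dt$, if the coefficients are only in $C^3(\R)$ and the solution exists on $[0,T]$. Let $M=\sup_t\|X_t\|$ and multiply all coefficients by one smooth real cut-off function equal to $1$ on $[-M-2,M+2]$. By Theorem~\ref{thm:methods}, the modified method satisfies $\|\oX_k\|,\|\oX_k+\oY_s\|\le M+1$ for small $\dt$. So it coincides with the original method. This covers, for example, the diffusion $X_t\,dW_t\,X_t$ of \cite[Section 7.1.1]{SW2}.
\end{rem}

\begin{rem}
The subdivision idea is taken from the method fSM of \cite[Section 7.2.1]{SW2}, and difference quotients in place of derivatives are classical \cite{KP}. Our formula differs from fSM. The latter contains terms quadratic in the fine increments without an It\^o correction, which are in general not centered, and it evaluates the coefficients at elements which need not be self-adjoint. We make no claim about fSM as printed.
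\end{rem}

\section{Examples}\label{sec:examples}

In both examples $T=1$, $d=1$, $X_0=0$ and all coefficients vanish. Then $X_t=0$, $m_k^1=0$ and $\oX_{k+1}=\oX_k+\om_k$. We choose $\|\om_k\|=\dt^{3/2}$, so that condition 2 of Theorem~\ref{thm:main} holds and $\|\oX_k\|\le1$.

\subsection{Free Defects with a Bias}\label{sec:bias}

Let $\om_k=\dt^{3/2}\cdot1$. Scalars belong to every subalgebra and are free from everything. Nevertheless $\|X_L-\oX_L\|_p=\sqrt{\dt}=\beta$ for all $p$. Thus the term $\beta$ in Theorem~\ref{thm:main} cannot be removed.

\subsection{Centered Defects without Freeness}

One might hope to replace condition 1 by the requirement that the defects be martingale differences, as one can for classical equations in mean square. This fails in operator norm; compare the failure of the Burkholder-Gundy inequality for general free martingales at $p=\infty$ in \cite{JPX}.

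Let $\lambda_k$ be the maximum of the spectrum of $\oX_k$, and let $q_k\ne0$ be the spectral projection of $\oX_k$ for $[\lambda_k-\frac12\dt^{3/2},\lambda_k]$. By freeness $\varphi((q_k\Delta W_kq_k)^2)=\varphi(q_k)^2\dt>0$. So there is a real multiple $g_k$ of $q_k\Delta W_kq_k$ which has norm $1$ and has $1$ in its spectrum. Put $\om_k=\dt^{3/2}g_k$. This is a stochastic integral over $[t_k,t_{k+1}]$, hence a martingale difference. Testing $\oX_{k+1}$ on approximate eigenvectors of $g_k$ for the value $1$, which can be taken in the range of $q_k$, gives $\lambda_{k+1}\ge\lambda_k+\frac12\dt^{3/2}$. Therefore $\|X_L-\oX_L\|\ge\frac12\sqrt{\dt}$, although $\beta=0$.

\begin{thebibliography}{99}

\bibitem{BK} W.-J. Beyn and R. Kruse. Two-sided error estimates for the stochastic theta method. \emph{Discrete Contin. Dyn. Syst. Ser. B}, 14:389--407, 2010.

\bibitem{BS} P. Biane and R. Speicher. Stochastic calculus with respect to free Brownian motion and analysis on Wigner space. \emph{Probab. Theory Related Fields}, 112:373--409, 1998.

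\bibitem{DS} A. Deya and R. Schott. On the rough-paths approach to non-commutative stochastic calculus. \emph{J. Funct. Anal.}, 265, 2013. arXiv:1301.6238.

\bibitem{JR} A. Jentzen and M. R\"ockner. A Milstein scheme for SPDEs. \emph{Found. Comput. Math.}, 15:313--362, 2015. arXiv:1001.2751.

\bibitem{JPX} M. Junge, J. Parcet and Q. Xu. Rosenthal type inequalities for free chaos. \emph{Ann. Probab.}, 35:1374--1437, 2007.

\bibitem{Kargin} V. Kargin. On free stochastic differential equations. \emph{J. Theoret. Probab.}, 24:821--848, 2011.

\bibitem{KP} P. E. Kloeden and E. Platen. \emph{Numerical Solution of Stochastic Differential Equations}. Springer, 1992.

\bibitem{Kruse} R. Kruse. Consistency and stability of a Milstein-Galerkin finite element scheme for semilinear SPDE. arXiv:1307.4120, 2013.

\bibitem{KS} B. K\"ummerer and R. Speicher. Stochastic integration on the Cuntz algebra $O_\infty$. \emph{J. Funct. Anal.}, 103:372--408, 1992.

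\bibitem{NS} A. Nica and R. Speicher. \emph{Lectures on the Combinatorics of Free Probability}. Cambridge University Press, 2006.

\bibitem{NPWYZ} Y. Niu, Z. Peng, J. Wei, Z. Yin and D. Zeng. A positivity-preserving numerical method for the free Cox-Ingersoll-Ross equation. arXiv:2610.39631, 2026.

\bibitem{NWYZ} Y. Niu, J. Wei, Z. Yin and D. Zeng. Stochastic theta methods for free stochastic differential equations. arXiv:2402.04094, 2024.

\bibitem{RD} B. Russo and H. A. Dye. A note on unitary operators in $C^*$-algebras. \emph{Duke Math. J.}, 33:413--416, 1966.

\bibitem{SW1} G. Schl\"uchtermann and M. Wibmer. Numerical solution of free stochastic differential equations. arXiv:2210.00348, 2022.

\bibitem{SW2} G. Schl\"uchtermann and M. Wibmer. On Milstein-type methods for free stochastic differential equations. arXiv:2502.11233, 2025.

\bibitem{Voi} D. Voiculescu. Addition of certain non-commuting random variables. \emph{J. Funct. Anal.}, 66:323--346, 1986.

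\bibitem{WY} J. Wei and Z. Yin. Matrix approximation of free stochastic differential equations. arXiv:2612.18397, 2026.

\end{thebibliography}

\end{document}
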